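# For Manifold Learning, Weight Decay Yields Hash Functions Up to a Critical Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on many classes is expected to map each new class to a tight cluster. Dikkala, Kaplun and Panigrahy formalized this as Geometry Sensitive Hashing and proved it for a random ReLU layer followed by linear layers. For nonlinear class manifolds, their proof needs an explicit penalty on within-class variance. We determine when weight decay alone suffices, for networks trained to fit their data.

Suppose the classes form an $s$-dimensional family of $k$-dimensional manifolds, and we train on $m$ classes with about $m^\beta$ points each, where $s\ge3$ and $\beta\neq k/s$. There is a critical relative depth
$$\alpha^*=1-\frac{\max\{s,\ (s+k)/(1+\beta)\}}{s+k+3}.$$
Before this depth, the hashing quality on unseen manifolds grows as an explicit power of $m$. After it, the quality stays bounded. The only exception is a horizontally conformal geometry with $\beta>k/s$, where every hidden linear layer hashes. In particular, the original three-layer network fails on every non-conformal geometry with $s>k+3$. The first layer of a sufficiently deep linear head succeeds on every geometry, with two points per class.

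## 1 Introduction

A network trained to tell apart thousands of faces can often recognize a new face from one photograph. Some layer must then keep identity and discard pose, even for identities it has never seen.

Dikkala, Kaplun and Panigrahy [DKP21] proposed a model for this. An input is $x=f(\gamma,\theta)$, where $\gamma$ identifies the class and $\theta$ is a nuisance parameter, so each class is a manifold $M_\gamma$. A representation is a *Geometry Sensitive Hash* (GSH) if it is nearly constant on each manifold and separates different manifolds.

Their theorem leaves a central question open. For linear manifolds they train with weight decay. For nonlinear manifolds they also penalize the within-class variance of the representation, which is the empirical version of the quantity to be bounded. Their experiments use no such penalty. Does ordinary training produce a hash function?

We answer this question for their architecture, with any number of linear layers, when the weight decay is small enough for the network to fit its data.

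**Our contributions.**

- We locate the depth at which hashing of unseen manifolds stops, and find the exact exponent of the hashing quality before that depth.
- We characterize the geometries for which every layer hashes. They are the horizontally conformal ones, which include the linear manifolds of [DKP21]. The difference between their linear and nonlinear results therefore reflects a real obstruction.
- We show that collapse can hold on fresh points from the training classes and still fail on new classes, however many classes are used.
- We show that depth can replace the variance penalty. We also show that $\gamma$ is linearly recoverable on unseen manifolds from every hidden linear layer, including layers that do not hash.

### 1.1 Related Work

The closest work is [DKP21]. Besides the results above, it shows that the variance on the training points vanishes with the weight decay. Such collapse is part of neural collapse [PHD20]. It was proved for networks with linear heads in [JSWM25], and its dependence on depth in linear networks is studied in [GFWS26].

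Galanti, György and Hutter [GGH22a, GGH22b] bound collapse on new classes by collapse on training classes plus a complexity term. They do not determine how that term grows for the trained network. Hui, Belkin and Nakkiran [HBN22] observed that collapse can fail on test data. We give matching upper and lower exponents for the trained network itself.

Poor transfer from late layers is known empirically [M+23, B+23]. Xue et al. [X+24] explain benefits of projection heads through the balancedness of linear layers [ACH18], which makes each layer a power of the end-to-end map. We use that observation too. The trade-off between classes and points per class is studied in [Z+23]. Linear identifiability under cross-entropy, for a specific latent model, is proved in [R+25]. We know of no earlier sharp threshold or geometric characterization for collapse on unseen classes.

On the technical side, the Sobolev description of ReLU kernels on spheres is known [BB21]. Our sampling inequalities follow the style of [NWW05]. Comparing a minimum-norm interpolant with bump functions appears in [RZ19, Buc22]. Horizontal conformality comes from the theory of harmonic morphisms [BW03].

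### 1.2 Notational Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_a$ for the norm of the Sobolev space $H^a$, so $\|\cdot\|_0$ is the $L^2$ norm. Limits are taken as $m\to\infty$. Constants, including those in $\lesssim$ and $\asymp$, may depend on the data distribution, the depth and $\beta$.

"With high probability" (w.h.p.) means with probability tending to one. We write $A=O_P(B)$ or $B=\Omega_P(A)$ if $A/B$ is bounded in probability. The bound $A\le m^{o(1)}B$ means that for every $\epsilon>0$, w.h.p. $A\le m^\epsilon B$.

## 2 A Formal Framework for GSH

**Assumption 1 (Shared geometry).** $\Gamma$ and $\Theta$ are compact connected smooth submanifolds of Euclidean spaces, without boundary, of dimensions $s\ge3$ and $k\ge1$. The map $f:\Gamma\times\Theta\to S^{d-1}$ is a smooth embedding. The latent variables have law $P=P_\Gamma\otimes P_\Theta$, with smooth positive densities.

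We identify the image $X$ of $f$ with $\Gamma\times\Theta$, and write $M_\gamma=\{\gamma\}\times\Theta$. In [DKP21] the identifiers are uniformly separated. We give them a density, so that a new class is unseen for every $m$.

**Train Data Generation.** Draw $\gamma_1,\dots,\gamma_m\sim P_\Gamma$ and $\theta_{li}\sim P_\Theta$ independently. Class $l$ consists of $x_{li}=f(\gamma_l,\theta_{li})$ for $i\le n$. We assume $n\ge2$ and $\log n/\log m\to\beta\in[0,\infty)$, and put $N=mn$.

**Definition 1 (Hashing quality).** For a representation $r$, define the within-class and between-class variances under $P$ by
$$V(r)=\mathbb E\,\big|r-\mathbb E[r\mid\gamma]\big|^2,\qquad B(r)=\mathbb E\,\big|\mathbb E[r\mid\gamma]-\mathbb Er\big|^2 .$$
For independent $x,x'\sim P$, the hashing quality is
$$\rho(r)=\frac{\mathbb E|r(x)-r(x')|^2}{V(r)}=2+\frac{2B(r)}{V(r)} .$$

This is the ratio of the two averages that [DKP21] bounds to obtain GSH. Hashing requires $\rho$ to be large. At $\rho=2$, points of the same class are as far apart in mean square as points of different classes.

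For a covector $\xi$ of $\Gamma$ at $\gamma$, let $G_{\gamma,\theta}(\xi)$ be the squared length of the covector $(\xi,0)$ in the metric that $X$ inherits from $\mathbb R^d$. The dual norm gives, to first order, the distances from $f(\gamma,\theta)$ to the neighboring manifolds.

**Definition 2 (Conformal geometry).** The geometry is *(horizontally) conformal* if, for every $\gamma$, the quadratic forms $G_{\gamma,\theta}$, $\theta\in\Theta$, are all proportional.

In a conformal geometry, changing the pose rescales the distances to all neighboring classes by a common factor. Linear manifolds $x=A_1\gamma+A_2\theta$ with $A_1^\top A_2=0$ are conformal, since their metric is a product.

**Example.** On $S^s\times S^k$, let
$$f(\gamma,\theta)=\tfrac1{\sqrt3}\big(\gamma,\ \theta,\ \cos(\gamma^{1}\theta^{1}),\ \sin(\gamma^{1}\theta^{1})\big),$$
where the superscript denotes the first coordinate. Where $\gamma^1=0$, the metric is $\frac13(|d\gamma|^2+|d\theta|^2+(\theta^1d\gamma^1)^2)$. This geometry is not conformal, although $\gamma$ is a linear function of $x$.

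## 3 Theoretical Results

**Architecture.** Let $z(x)=\mathrm{ReLU}(W_0x')$, where $x'=(x,1)/\sqrt2$. The frozen matrix $W_0$ has $D$ rows and independent $\mathcal N(0,1/D)$ entries. The network is $\hat y(x)=W_L\cdots W_1z(x)$, with hidden widths at least $m$. For $1\le j<L$, the representation at *relative depth* $\alpha=j/L$ is
$$r(x)=m^{\alpha/2}\,W_j\cdots W_1z(x).$$
The scalar factor does not affect $\rho$. The network of [DKP21] has $L=2$ and $\alpha=1/2$.

**Loss function.** With one-hot labels $y_l$ and $\lambda>0$, the objective is
$$\frac1N\sum_{l,i}\big|\mathbf w_l\odot(y_l-\hat y(x_{li}))\big|^2+\lambda\sum_{a=1}^L\|W_a\|_F^2 .$$
The entries of $\mathbf w_l$ are arbitrary in $[1/(2m),1]$. This covers the usual square loss and the weighted loss of [DKP21]. Unequal penalties on the layers would only rescale them.

Fix a sufficiently large constant $C_0=C_0(s,k)$, and assume $D\ge N^{C_0}$. A **trained network** is any stationary point at which the first term of the objective is at most $N^{-C_0}$. By Lemma 7, w.h.p. every global minimizer qualifies when $\lambda\le N^{-2C_0}$.

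Define
$$p=s+k,\qquad \alpha^*=1-\frac{\max\{s,\ p/(1+\beta)\}}{p+3},\qquad \kappa=\frac{\alpha^*-\alpha}{1-\alpha^*}.$$

**Theorem 1 (The critical depth).** Let $\beta\ne k/s$. There is $c>0$ such that the hashing quality $\rho(r)$ of every trained network behaves as follows, in probability.

| | $\alpha<\alpha^*$ | $\alpha=\alpha^*$ | $\alpha>\alpha^*$ |
|---|---|---|---|
| $\beta<k/s$, any geometry | $m^{\kappa+o(1)}$ | $m^{o(1)}$ | $2+o(1)$ |
| $\beta>k/s$, not conformal | $m^{\kappa+o(1)}$ | $O_P(\log m)$ | $O_P(1)$ |
| $\beta>k/s$, conformal | $\ge m^{\kappa+c}$ | $\ge m^c$ | $\ge m^c$ |

**Theorem 2 (Recovering $\gamma$ and one-shot learning).** For every $\beta\ge0$, every trained network has the following properties.

(a) W.h.p. there is a linear map $R$ of norm $O(1)$ such that $\sup_{\gamma,\theta}|R\,r(f(\gamma,\theta))-\gamma|=o(1)$.

(b) Let $\alpha<\alpha^*$ and fix $\tau>0$. Given one example $x_0$ of a new random manifold $M_{\gamma_0}$, accept $x$ when $|r(x)-r(x_0)|\le c\tau$, for a suitable constant $c>0$. W.h.p. this rule rejects every point of every $M_\gamma$ with $|\gamma-\gamma_0|\ge\tau$. It rejects a fresh point of $M_{\gamma_0}$ with probability at most $m^{-\kappa+o(1)}$.

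Substituting $\alpha=1/2$ and $\alpha=1/L$ gives the following.

**Corollary 3.**

(a) Take $L=2$, a non-conformal geometry and $\beta\neq k/s$. Then $\rho$ grows as a positive power of $m$ if and only if
$$s<k+3\quad\text{and}\quad\beta>\frac{s+k-3}{s+k+3}.$$
If $s>k+3$, then $\rho=O_P(1)$.

(b) If $L>(s+k+3)/3$, the first trained layer gives one-shot learning on every geometry, even with $n=2$.

Thus the three-layer network fails to hash the Example with $s=5$ and $k=1$.

**Additional Notation.** Put
$$t=\tfrac{p+3}2,\quad q=2t(1-\alpha),\quad h=\max\{m^{-1/s},N^{-1/p}\},\quad \ell=h\log m,\quad \varepsilon_m=mh^q .$$
The length $h$ is the resolution of the training set, and $\varepsilon_m=m^{-\kappa+o(1)}$. If $\beta>k/s$, then $mh^s=1$ for large $m$. If $\beta<k/s$, then $mh^s$ grows as a positive power of $m$.

**Proof Overview.** A layer is a list of $m$ orthonormal functions in a Sobolev space, each multiplied by its empirical second moment to the power $-\alpha/2$. The few smooth functions in the list are nearly independent of $\theta$ and carry a signal of order one.

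Most of the functions oscillate at scale $h$ and have second moment about $h^{2t}$. After amplification, their total variance is about $\varepsilon_m$. This exceeds the signal when $\alpha>\alpha^*$.

It remains to decide whether these oscillating functions depend on $\theta$. With few points per class they do, for dimension reasons. With many points per class they do exactly when the geometry is not conformal. The key step is Lemma 11: in a non-conformal geometry, a class indicator can be interpolated by a function almost orthogonal to *every* function of $\gamma$ alone.

## 4 Properties of the Architecture

Let $K(x,y)=\mathbb E\langle z(x),z(y)\rangle$. Let $H$ be its reproducing kernel Hilbert space on $X$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle_H$. A function is *invariant* if it depends only on $\gamma$. We write
$$\bar u(\gamma)=\int u(\gamma,\theta)\,dP_\Theta,\qquad [u]^2=\frac1N\sum_{l,i}u(x_{li})^2 .$$
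A function is *class-constant* if it takes a single value on the $n$ training points of each class.

**Lemma 4 (Kernel view).** We have $H=H^t(X)$ with equivalent norms. There is a classical elliptic pseudodifferential operator $\Lambda$ of order $2t$ such that $\langle u,w\rangle_H=\int u\,\Lambda w\,dP$.

For invariant $U$, we have $(\Lambda U)(\cdot,\theta)=\Lambda_\theta U$. Here $\Lambda_\theta$ is a smooth family of classical operators of order $2t$ on $\Gamma$. Its principal symbol is $\varphi(\gamma,\theta)G_{\gamma,\theta}(\xi)^t$, with $\varphi$ smooth and positive.

In particular, $u\mapsto\bar u$ is bounded on $H$. Weyl's law on $\Gamma$ then gives
$$\text{the $i$-th eigenvalue of the form }\|\bar u\|_0^2\text{ on $H$ is }\lesssim i^{-2t/s}.\tag{1}$$

**Lemma 5 (Sampling inequalities).** W.h.p. the following hold for all $u\in H$.

(a) $\|u\|_0^2\lesssim[u]^2+\ell^{2t}\|u\|^2$ and $[u]^2\lesssim\|u\|_0^2+\ell^{2t}\|u\|^2$.

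(b) If $u$ is class-constant, then $\|u-\bar u\|_0\lesssim\ell^t\|u\|$.

(c) If $\beta>k/s$ and $u$ is class-constant, then, for a constant $c_1>0$,
$$\frac1m\sum_l\int\big(u(\gamma_l,\theta)-u(x_{l1})\big)^2dP_\Theta\le m^{-c_1}h^{2t}\|u\|^2 .$$

**Lemma 6 (Interpolating the labels).** There are smooth functions $w_l$, equal to $1$ on the training points of class $l$ and to $0$ on all other training points, such that $\mathbb E\|w_l\|_a^2\lesssim h^{-2a}/m$ for $a\in\{t,2t\}$.

## 5 Properties of Stationary Points

Let $\Pi_N$ be the orthogonal projection of $H$ onto the span of the functions $K(x_{li},\cdot)$. It preserves values at the training points. Let $S$ be the $m$-dimensional space of class-constant functions in that span.

Choose an $H$-orthonormal basis $u_1,\dots,u_m$ of $S$ that diagonalizes $[\cdot]^2$. Write $\mu_i=[u_i]^2$, in decreasing order, and define
$$r_\alpha(x)=\big(\mu_i^{-\alpha/2}u_i(x)\big)_{i\le m}.$$

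**Lemma 7 (The learned representation).** W.h.p., for every trained network there is a linear isometry $O$ such that $\sup_x|r(x)-Or_\alpha(x)|\le N^{-2t}$. W.h.p., every global minimizer with $\lambda\le N^{-2C_0}$ is a trained network.

**Lemma 8 (The spectrum).**

(a) W.h.p., $\mu_i\lesssim i^{-2t/s}+\ell^{2t}$ for all $i$.

(b) $\sum_i\mu_i^{-1}=O_P(mh^{-2t})$. Consequently $\sum_i\mu_i^{-\alpha}=O_P(mh^{-2t\alpha})$.

(c) If $\beta>k/s$, there are nonnegative random variables $\nu_i$ with $\mathbb E\nu_i\lesssim i^{-2t/s}$ such that w.h.p. $\mu_i\le2\nu_i+2h^{2t}$ for all $i$.

## 6 Generalization to Unseen Manifolds

Write $V=V(r_\alpha)$ and $B=B(r_\alpha)$. Then
$$V=\sum_i\mu_i^{-\alpha}\|u_i-\bar u_i\|_0^2,\qquad B\le\sum_i\mu_i^{-\alpha}\|\bar u_i\|_0^2 .\tag{2}$$

**Lemma 9 (Bounds for every geometry).**

(a) $V\le m^{o(1)}\varepsilon_m$.

(b) $V+B\ge m^{-o(1)}\varepsilon_m$. If $\beta<k/s$, then $V\ge m^{-o(1)}\varepsilon_m$.

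(c) $B\le m^{o(1)}\big(1+\varepsilon_m(mh^s)^{\alpha-1}\big)$.

### 6.1 Conformal Manifolds

**Lemma 10.** If $\beta>k/s$ and the geometry is conformal, then w.h.p. $V\le m^{-c}\varepsilon_m$ for some $c>0$.

### 6.2 Non-Conformal Manifolds

Let $\Pi_{\rm inv}$ be the orthogonal projection of $H$ onto the invariant functions.

**Lemma 11 (A bump almost orthogonal to all invariants).** Suppose the forms $G_{\gamma_0,\theta}$ are not all proportional, and fix coordinates near $\gamma_0$. For every $\eta>0$ there is a smooth $\psi(y,\theta)$, supported in $|y|<1$ and with $\psi(0,\theta)=1$ for all $\theta$, with the following property. For all $\gamma'$ close enough to $\gamma_0$ and all small enough $h$, the function $w(\gamma,\theta)=\psi((\gamma-\gamma')/h,\theta)$ satisfies
$$\|\Pi_{\rm inv}w\|^2\le\eta^2h^{s-2t}.$$

**Lemma 12.** If $\beta>k/s$ and the geometry is not conformal, then $V=\Omega_P(\varepsilon_m)$.

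To conclude that $\rho$ is bounded, we need a bound on $B$ with no factor $m^{o(1)}$.

**Lemma 13.** If $\beta>k/s$, then $B=O_P\big(\sum_{i\le m}i^{-q/s}\big)$.

**Proof of Theorem 1.** By Lemma 7, replacing $r$ by $r_\alpha$ changes $\sqrt V$ and $\sqrt B$ by at most $N^{-2t}$. This is polynomially smaller than both $1$ and $\sqrt{\varepsilon_m}\ge m^{-t/3}$, so it suffices to treat $r_\alpha$. Theorem 2(a), proved independently in Appendix E, gives $B\gtrsim1$.

In the first two rows, Lemmas 9 and 12 give $V=m^{-\kappa+o(1)}$. If $\alpha\le\alpha^*$, Lemma 9(c) gives $B=m^{o(1)}$, so $\rho=m^{\kappa+o(1)}$.

If $\alpha>\alpha^*$ and $\beta<k/s$, then both $\varepsilon_m$ and $mh^s$ grow polynomially. Lemma 9(c) gives $B/V\to0$.

If $\beta>k/s$, then $\varepsilon_m=m^{1-q/s}$. The sum in Lemma 13 is $O(\varepsilon_m)$ when $\alpha>\alpha^*$. When $\alpha=\alpha^*$, it is $O(\log m)$ and $\varepsilon_m=1$. Lemma 12 completes the second row.

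The third row follows from Lemma 10 and $V+B\ge m^{-o(1)}\max\{1,\varepsilon_m\}$. ∎

**Remark (The training manifolds do collapse).** Let $\beta>k/s$. By Lemmas 5(c) and 8(b), the variance of $r_\alpha$ over fresh points of a training manifold, averaged over these manifolds, is $O_P(m^{-c_1}\varepsilon_m)$.

The second-moment matrix of $r_\alpha$ on the training set is $\mathrm{diag}(\mu_i^{1-\alpha})$. The variance between training classes is therefore at least $\sum_{i\ge2}\mu_i^{1-\alpha}$. This is $\Omega_P(\varepsilon_m)$, since Lemma 8(b) gives $\mu_{\lceil m/2\rceil}=\Omega_P(h^{2t})$. So every layer hashes the training manifolds, including layers that fail on new ones.

## 7 Conclusion and Discussion

For these networks, weight decay produces a hash function before a critical depth. Later layers still contain $\gamma$, but they amplify pose-dependent details of the training set until Euclidean clusters no longer shrink. Only a conformal geometry with enough points per class prevents this.

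Our results concern a frozen first layer, a fixed geometry and small weight decay. They do not cover a trained first layer or weight decay strong enough to prevent fitting. Theorem 1 also leaves out the boundary $\beta=k/s$. The negative results concern the ratio $\rho$ and, as Theorem 2(a) shows, do not exclude other ways of reading out a layer.

## A Additional Preliminaries

We use these standard facts about classical pseudodifferential operators on a closed manifold of dimension $e$ ([Shu01, Chapters I–II], [Tay11, Chapter 7]).

- They are closed under products and adjoints, with the usual rules for principal symbols. An operator of order $a$ maps $H^b$ to $H^{b-a}$. For $a>0$, its kernel is $O(\mathrm{dist}^{-e-a})$ off the diagonal.
- Powers of $1+\Delta$ and inverses of invertible elliptic operators are classical. A positive injective elliptic operator of order $2t>0$ has a quadratic form equivalent to $\|\cdot\|_t^2$.
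- Suppose a kernel is smooth off the diagonal. Suppose also that, up to a smooth function, it has an asymptotic expansion there in terms homogeneous in $x-y$ of degrees $3,4,\dots$. Then it defines a classical operator of order $-e-3$, whose principal symbol is the Fourier transform of the leading term.

The matrix Chernoff inequality [Tro12] concerns a sum of independent positive semidefinite $M\times M$ matrices of norm at most $2$. If its mean is at least $\nu I$, then the sum is at least $\nu I/2$, except with probability $Me^{-\nu/16}$.

We also use three elementary facts about a positive semidefinite form $\Phi$.

**(F1)** If $\Phi$ has trace $T$, then it is at most $T/i$ times the squared norm on a subspace of codimension at most $i$.

**(F2)** If $\Phi(u)\ge a\|u\|^2$ on a subspace $S'$ of $\mathrm{span}\{u_i:\mu_i\le b\}$, then $\sum_i\mu_i^{-\alpha}\Phi(u_i)\ge ab^{-\alpha}\dim S'$. Indeed, the trace on the span is at least the trace on $S'$.

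**(F3)** With $\alpha'=1/(1-\alpha)$ and $b_i\ge0$, Hölder's inequality gives $\sum_i\mu_i^{-\alpha}b_i\le(\sum_i\mu_i^{-1})^\alpha(\sum_ib_i^{\alpha'})^{1-\alpha}$.

For $a$ below a small constant $a_0$, the *$a$-cells* of $\Gamma$ or $\Theta$ are the Voronoi cells of a fixed maximal $a$-separated set. The $a$-cells of $X$ are their products, and here we use the product metric. On each space, every cell has measure $\asymp a^{\dim}$. For a cell $Q$, define
$$o_Q(u)=\sup|u(x)-u(y)|\,\big(a/\mathrm{dist}(x,y)\big)^{1/3},$$
where $x\ne y$ range over points within $3a$ of the center of $Q$. Put $\mathrm{Osc}_a(u)=\sum_QP(Q)\,o_Q(u)^2$.

**Lemma 14.** On $X$ and on $\Gamma$, for every $\epsilon>0$,
$$\mathrm{Osc}_a(u)\le\epsilon\|u\|_0^2+C_\epsilon a^{2t}\|u\|_t^2 .$$

*Proof.* Let $J=\lfloor p/2\rfloor+1$, so $J<t$. On a ball of dimension at most $p$, the space $H^J$ embeds in $C^{1/3}$. Subtract the mean, apply Poincaré's inequality and rescale. This gives
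$$P(Q)\,o_Q(u)^2\lesssim\sum_{i=1}^Ja^{2i}\int|\nabla^iu|^2,$$
with integrals over the ball of radius $4a$ about the center. These balls have bounded overlap, so $\mathrm{Osc}_a(u)\lesssim\sum_{i=1}^Ja^{2i}\|u\|_i^2$. Finish by applying $y^i\le\epsilon+C_\epsilon y^t$ to the spectrum of $a^2(1+\Delta)$. ∎

## B Proofs for Section 4

**Proof of Lemma 4.** Let $\vartheta\in[0,\pi/2]$ be the angle between $x'$ and $y'$. The ReLU kernel formula [DFS16] reads
$$K(x,y)=\frac{\cos\vartheta}2+\frac{\sin\vartheta-\vartheta\cos\vartheta}{2\pi},\qquad \vartheta=2\arcsin\frac{|x-y|}{2\sqrt2}.$$
The function $\sin\vartheta-\vartheta\cos\vartheta$ is odd and starts with $\vartheta^3/3$. Hence
$$K(x,y)=\tfrac14(1+\langle x,y\rangle)+|x-y|^3\,b(|x-y|^2),$$
with $b$ smooth and $b(0)>0$.

Away from the origin, the Fourier transform of $|y|^3$ on $\mathbb R^p$ is a positive multiple of $|\zeta|^{-p-3}$. Taylor expansion in coordinates therefore shows that the integral operator $\mathcal K$ of $K$ on $L^2(P)$ is classical and elliptic of order $-2t$. Its principal symbol is a smooth positive function times $|\zeta|^{-2t}$, with lengths taken in the induced metric.

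As a function of $\cos\vartheta$, the kernel has nonnegative Taylor coefficients, infinitely many of them positive. Since $\cos\vartheta=(1+\langle x,y\rangle)/2$, all its coefficients as a series in $\langle x,y\rangle$ are positive. Thus $\mathcal Ku=0$ forces all moments of $u\,dP$ to vanish, so $u=0$. Take $\Lambda=\mathcal K^{-1}$. The first assertions follow because $H=\mathcal K^{1/2}L^2$.

By a partition of unity, $\Lambda$ is a smoothing operator plus finitely many operators supported in product charts. An operator with symbol $a(\gamma,\theta,\xi,\xi')$ acts on a function independent of $\theta$ through the symbol $a(\gamma,\theta,\xi,0)$. This gives $\Lambda_\theta$, with principal symbol $\varphi\,|(\xi,0)|^{2t}=\varphi\,G_{\gamma,\theta}(\xi)^t$. ∎

**Proof of Lemma 5.** Use $\ell$-cells. There are polynomially many, and $m\ell^s\ge\log^3m$ and $N\ell^p\ge\log^4m$. Apply Chernoff's inequality first to the $\gamma_l$ and then, conditionally, to the $\theta_{li}$. W.h.p. every cell of $\Gamma$ contains $\asymp m\ell^s$ identifiers, and every cell of $X$ contains $\asymp N\ell^p$ training points.

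(a) Within a cell, $u(x)^2\le2u(y)^2+Co_Q(u)^2$. Averaging one point over $P$ and the other over the training points gives
$$\|u\|_0^2\lesssim[u]^2+\mathrm{Osc}_\ell(u),\qquad [u]^2\lesssim\|u\|_0^2+\mathrm{Osc}_\ell(u).$$
Apply Lemma 14 with $\epsilon$ small.

(b) Split each class into $\lfloor n/2\rfloor$ disjoint pairs. Fix a cell $Q$ of $\Gamma$ and condition on the identifiers. The classes in $Q$ supply $\asymp N\ell^s$ independent pairs.

View each pair as an edge on the $M\asymp\ell^{-k}$ cells of $\Theta$. Each possible edge has probability $\asymp M^{-2}$. The expected graph Laplacian is therefore $\gtrsim N\ell^p$ on vectors of sum zero. By matrix Chernoff, w.h.p. the Laplacian itself satisfies this bound for every $Q$.

The function $v=u-\bar u$ is class-constant. Let $y_{Q'}$ be its value at the center of $Q\times Q'$, and let $\tilde y_Q$ be the average of these values over $Q'$. An edge joining $Q'$ and $Q''$ gives
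$$|y_{Q'}-y_{Q''}|\lesssim o_{Q\times Q'}(v)+o_{Q\times Q''}(v).$$
All degrees are $\lesssim N\ell^p$, so the Laplacian bound yields
$$\sum_{Q'}(y_{Q'}-\tilde y_Q)^2\lesssim\sum_{Q'}o_{Q\times Q'}(v)^2 .$$
Regard $\tilde y$ as a function of $\gamma$. Since $\bar v=0$,
$$\|v\|_0^2\le\|v-\tilde y\|_0^2\lesssim\mathrm{Osc}_\ell(v).$$
Lemma 14 and $\|v\|\lesssim\|u\|$ prove (b).

(c) Here $nh^k$ grows polynomially. So for a small $\epsilon>0$, w.h.p. the $\theta_{li}$ of every class are $\ell m^{-\epsilon}$-dense in $\Theta$. Let $Q$ be the cell of $X$ containing $(\gamma_l,\theta)$. Comparing with the nearest training point of class $l$ gives
$$|u(\gamma_l,\theta)-u(x_{l1})|=|v(\gamma_l,\theta)-v(x_{l1})|\le m^{-\epsilon/3}o_Q(v).$$
By the cell counts, the average in (c) is $\lesssim m^{-2\epsilon/3}\mathrm{Osc}_\ell(v)$. By (b) and Lemma 14, this is $\lesssim m^{-2\epsilon/3}\ell^{2t}\|u\|^2$. Take $c_1=\epsilon/2$. ∎

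**Proof of Lemma 6.** Take a smooth partition of unity $\{\chi_Q\}$ on $\Theta$ at scale $h$. Its supports have diameter $O(h)$ and bounded overlap, and its derivatives of order $i$ are $O(h^{-i})$. Let $\chi$ be a smooth cutoff supported in the unit ball of the ambient space of $\Gamma$, with $\chi(0)=1$.

Say that class $l$ *meets* $Q$ if some $\theta_{li}$ lies in the support of $\chi_Q$. Let $I(l,Q)$ be the set of classes $l'\ne l$ that meet $Q$ and satisfy $|\gamma_{l'}-\gamma_l|\le h$. Define
$$w_l(\gamma,\theta)=\chi\Big(\frac{\gamma-\gamma_l}h\Big)\sum_{Q:\ l\text{ meets }Q}\chi_Q(\theta)\prod_{l'\in I(l,Q)}\frac{\langle\gamma_{l'}-\gamma,\ \gamma_{l'}-\gamma_l\rangle}{|\gamma_{l'}-\gamma_l|^2}.$$
At a training point of class $l$, this equals $\sum_Q\chi_Q=1$. At any other training point, every term vanishes.

The derivatives of order $i\le2t$ of the term indexed by $Q$ are $\lesssim h^{-i}Z_Q$, where
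$$Z_Q=\prod_{l'\in I(l,Q)}\frac{Ch}{|\gamma_{l'}-\gamma_l|}.$$
Condition on class $l$. The other classes are independent. Each meets $Q$ with probability $\lesssim\min\{1,nh^k\}$, independently of its identifier. Since $s\ge3$, we have $\int_{|y|\le h}(h/|y|)^2dy\lesssim h^s$ on $\mathbb R^s$. Therefore
$$\mathbb EZ_Q^2\le\big(1+Ch^s\min\{1,nh^k\}\big)^m\lesssim1,$$
because the definition of $h$ gives $mh^s\min\{1,nh^k\}=1$.

There are $\lesssim\min\{n,h^{-k}\}$ terms, with supports of volume $\lesssim h^p$ and bounded overlap. For the integers $a=0$ and $a=2t$ we obtain
$$\mathbb E\|w_l\|_a^2\lesssim\min\{n,h^{-k}\}\,h^{p-2a}=h^{-2a}/m .$$
The case $a=t$ follows from $\|w\|_t^2\lesssim\|w\|_0\|w\|_{2t}$. ∎

## C Proofs for Section 5

**Proof of Lemma 7.** Let $\mathbf K$ be the $N\times N$ kernel matrix, $Y$ the $N\times m$ label matrix, and $\mathbf k(x)=(K(x_{li},x))_{l,i}$. Define
$$F(\mathbf K,Y,\mathbf k)=m^{\alpha/2}(Y^\top\mathbf K^{-1}Y)^{(\alpha-1)/2}\,Y^\top\mathbf K^{-1}\mathbf k .$$
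The entries of $Y^\top\mathbf K^{-1}\mathbf k(x)$ are the functions $\Pi_Nw_l$. Their Gram matrix in $H$ is $Y^\top\mathbf K^{-1}Y$, and their Gram matrix for $[\cdot]^2$ is $I/m$. The first matrix therefore has eigenvalues $1/(m\mu_i)$. Diagonalizing it shows that $F(\mathbf K,Y,\mathbf k(x))$ is a fixed orthogonal transform of $r_\alpha(x)$.

Now take a stationary point and put $W=W_L\cdots W_1$. Multiply the stationarity equation for $W_a$ on the right by $W_a^\top$, and the one for $W_{a+1}$ on the left by $W_{a+1}^\top$. Comparing them gives $W_aW_a^\top=W_{a+1}^\top W_{a+1}$. Hence
$$(W_j\cdots W_1)^\top(W_j\cdots W_1)=(W_1^\top W_1)^j=(W^\top W)^\alpha .$$
The equation for $W_1$ shows that the rows of $W$ lie in the span of the $z(x_{li})$.

Let $\hat{\mathbf K}$ and $\hat{\mathbf k}$ be the finite-width kernel quantities, and let $\hat Y$ be the matrix of training outputs. Suppose $\hat{\mathbf K}$ and $\hat Y$ have full rank. Then $Wz(x)=\hat Y^\top\hat{\mathbf K}^{-1}\hat{\mathbf k}(x)$ and $WW^\top=\hat Y^\top\hat{\mathbf K}^{-1}\hat Y$. Since $(W^\top W)^\alpha=W^\top(WW^\top)^{\alpha-1}W$, the representation $r(x)$ is a fixed isometric image of $F(\hat{\mathbf K},\hat Y,\hat{\mathbf k}(x))$.

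It remains to compare the arguments of $F$. Since $k\ge1$, a union bound shows that w.h.p. the training points are $N^{-3}$-separated. Disjoint bumps then interpolate any $y\in\mathbb R^N$ with $H$-norm at most $N^{O(1)}|y|$.

Thus the eigenvalues of $\mathbf K$, and hence those of $Y^\top\mathbf K^{-1}Y$, lie in $[N^{-C},N^C]$ for some $C=C(s,k)$. It follows that, for a larger constant $C'$, the map $F$ is defined and $N^{C'}$-Lipschitz within distance $N^{-C'}$ of $(\mathbf K,Y,\mathbf k(x))$.

The loss bound gives $\|\hat Y-Y\|_F^2\le4m^2N^{1-C_0}$. Each $\langle z(x),z(y)\rangle$ has mean $K(x,y)$ and variance $O(1/D)$. Both kernels are w.h.p. $O(1)$-Lipschitz. Chebyshev's inequality on a polynomial-size net therefore makes their uniform difference smaller than any prescribed power of $1/N$, once $C_0$ is large. This proves the rank conditions and the first assertion.

Finally, the minimum-norm $W$ that fits the labels exactly has norm $N^{O(1)}$, with an exponent independent of $C_0$. Its balanced factorization has objective at most $\lambda N^{C_0}$. This proves the second assertion. ∎

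**Proof of Lemma 8.** (a) Lemma 5(a,b) gives $[u]^2\lesssim\|\bar u\|_0^2+\ell^{2t}\|u\|^2$ on $S$. Apply (1) and the min-max principle.

(b) The functions $\sqrt m\,\Pi_Nw_l$ form an orthonormal basis of $S$ for $[\cdot]^2$. Hence
$$\sum_i\mu_i^{-1}=m\sum_l\|\Pi_Nw_l\|^2\le m\sum_l\|w_l\|^2 .$$
Lemma 6 and Markov's inequality give the first bound. Concavity gives the second.

(c) Let $\nu_i$ be the eigenvalues of the form $[\bar u]^2$ on $H$. Lemma 5(c) gives $[u-\bar u]\le h^t\|u\|$ on $S$, so $\mu_i\le2\nu_i+2h^{2t}$.

The expectation of the form $[\bar u]^2$ is $\|\bar u\|_0^2$. Let $T_i$ be the trace of $[\bar u]^2$ on the orthogonal complement of the top $i$ eigenvectors of that expectation. By (1), $\mathbb ET_i\lesssim i^{1-2t/s}$. By interlacing, $\nu_{2i}\le T_i/i$. Monotonicity and $\nu_1\lesssim1$ finish the proof. ∎

## D Proofs for Section 6

If $u\in S$ and a smooth function $w$ agree at all training points, then $u=\Pi_Nw$. Hence
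$$\|u\|^2=\langle u,w\rangle_H=\int u\,\Lambda w\,dP .\tag{3}$$

### D.1 Bounds for Every Geometry

**Proof of Lemma 9.** (a) By (2) and Lemmas 5(b) and 8(b),
$$V\lesssim\ell^{2t}\sum_i\mu_i^{-\alpha}\le m^{o(1)}\varepsilon_m .$$

(b) For $u\in S$, put $w(u)=\sum_lu(x_{l1})w_l$. Relative to $[\cdot]^2$, the form $\|w(u)\|_{2t}^2$ has trace $m\sum_l\|w_l\|_{2t}^2=O_P(mh^{-4t})$.

By (F1) and (1), there is a subspace $S'$ of $\mathrm{span}\{u_i:i>m/2\}$, of dimension at least $m/5$, on which
$$\|w(u)\|_{2t}\le O_P(h^{-2t})[u],\qquad \|\bar u\|_0\lesssim m^{-t/s}\|u\|,\qquad \int u\,dP=0 .$$
Indeed, these three conditions cost codimension at most $m/8$, $m/8$ and $1$.

For $i>m/2$, Lemma 8(a) gives $\mu_i\lesssim\ell^{2t}$. So $[u]\lesssim\ell^t\|u\|$ on $S'$. By (3), $\|u\|^2\lesssim\|u\|_0\|w(u)\|_{2t}$. Therefore
$$\|u\|_0\ge m^{-o(1)}h^t\|u\|\quad\text{on }S'.$$
Applying (F2) to the variance of $u$ under $P$ gives the bound on $V+B$.

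If $\beta<k/s$, then $m^{-t/s}$ is polynomially smaller than $h^t$. The same lower bound then holds for $\|u-\bar u\|_0$ on $S'$, and (F2) gives the bound on $V$.

(c) Let $i_0=\lceil\ell^{-s}\rceil$. For $i\le i_0$, Lemmas 5(a) and 8(a) give $\|\bar u_i\|_0^2\lesssim\mu_i+\ell^{2t}$ and $\mu_i\lesssim i^{-2t/s}$. Set $b_i=\ell^{2t}$ for these indices, and $b_i=\|\bar u_i\|_0^2$ for $i>i_0$.

On the span of the $u_i$ with $i>i_0$, the same lemmas give $\|\bar u\|_0^2\lesssim\ell^{2t}\|u\|^2$. By (1), the trace of this form on that span is
$$\lesssim\sum_{i\ge1}\min\{\ell^{2t},i^{-2t/s}\}\lesssim\ell^{2t-s}.$$
Thus $\max_ib_i\lesssim\ell^{2t}$ and $\sum_ib_i\lesssim\ell^{2t-s}$, so $\sum_ib_i^{\alpha'}\lesssim\ell^{2t\alpha'-s}$. By (2), (F3) and Lemma 8(b),
$$B\lesssim\sum_{i\le i_0}i^{-q/s}+\sum_i\mu_i^{-\alpha}b_i\le m^{o(1)}\big(1+h^{q-s}+\varepsilon_m(mh^s)^{\alpha-1}\big).$$
Since $mh^s\ge1$, the middle term is at most the last. ∎

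### D.2 Conformal Manifolds

**Proof of Lemma 10.** Let $\bar\Lambda=\int\Lambda_\theta\,dP_\Theta$. By conformality and Lemma 4,
$$\Lambda_\theta=\omega(\cdot,\theta)\bar\Lambda+R_\theta ,$$
where $\omega$ is smooth and positive, $\bar\omega=1$, and $R_\theta$ has order $2t-1$ uniformly in $\theta$.

Fix $i$, and put $U=\overline{\omega u_i}$ and $v=u_i-U$. Then $v$ is class-constant, $\overline{\omega v}=0$, and $\|U\|,\|v\|\lesssim1$. Since
$$v=(u_i-\bar u_i)-\overline{\omega(u_i-\bar u_i)},$$
Lemma 5(b) gives $\|v\|_0\lesssim\ell^t$. Interpolation gives $\|v\|_{t-1}\lesssim\ell$.

In $\langle U,v\rangle_H$, the term $\omega\bar\Lambda U$ integrates to zero against $v$. Therefore
$$|\langle U,v\rangle_H|=\Big|\iint v\,R_\theta U\,dP_\Gamma\,dP_\Theta\Big|\lesssim\|U\|_t\|v\|_{t-1}\lesssim\ell .$$

Next, $v(x_{l1})=\int\omega(\gamma_l,\theta)\big(u_i(x_{l1})-u_i(\gamma_l,\theta)\big)dP_\Theta$. So Lemma 5(c) gives $[v]\lesssim m^{-c_1/2}h^t$. The function $\Pi_Nv$ lies in $S$, and expanding it in the basis $u_1,\dots,u_m$ shows that $|\langle u_i,v\rangle_H|\le\mu_i^{-1/2}[v]$.

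Put $\mu_*=m^{-c_1/2}h^{2t}$. If $\mu_i\ge\mu_*$, then
$$\|v\|^2=\langle u_i,v\rangle_H-\langle U,v\rangle_H\lesssim m^{-c_1/4}+\ell .$$
Applying Lemma 5(b) to $v$ gives
$$\|u_i-\bar u_i\|_0^2=\|v-\bar v\|_0^2\lesssim\ell^{2t}(m^{-c_1/4}+\ell).$$
By Lemma 8(b), these indices contribute at most $m^{o(1)}(m^{-c_1/4}+\ell)\varepsilon_m$ to $V$. The remaining indices contribute
$$\lesssim\ell^{2t}\mu_*^{1-\alpha}\sum_i\mu_i^{-1}\le m^{-c_1(1-\alpha)/2+o(1)}\varepsilon_m .\qquad∎$$

### D.3 Non-Conformal Manifolds

**Proof of Lemma 11.** *Step 1: reduction to a symbol.* Let $\Delta$ be the nonnegative weighted Laplacian of $(\Gamma,P_\Gamma)$, and put $T_\theta=(1+\Delta)^{-t/2}\Lambda_\theta^*$. This operator has order $t$ and principal symbol
$$a(\gamma,\theta,\xi)=\varphi(\gamma,\theta)\,G_{\gamma,\theta}(\xi)^t\,|\xi|_\gamma^{-t}.$$
For invariant $U$, Lemma 4 gives
$$\langle U,w\rangle_H=\int\big((1+\Delta)^{t/2}U\big)\Big(\int T_\theta w(\cdot,\theta)\,dP_\Theta\Big)dP_\Gamma .$$
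Hence $\|\Pi_{\rm inv}w\|\lesssim\|\int T_\theta w(\cdot,\theta)\,dP_\Theta\|_0$.

Fix $\psi$, take $w$ as in the statement, and let $\tilde a$ be the full local symbol of $T_\theta$. Up to an error $O(h^{s+t})$,
$$h^t\big(T_\theta w(\cdot,\theta)\big)(\gamma'+hy)=(2\pi)^{-s}\int e^{iy\cdot\xi}\,h^t\tilde a(\gamma'+hy,\theta,\xi/h)\,\hat\psi(\xi,\theta)\,d\xi .$$
The rescaled symbol is $O((1+|\xi|)^t)$. It tends to $a(\gamma_0,\theta,\xi)$ as $h\to0$ and $\gamma'\to\gamma_0$. Together with the off-diagonal kernel bound, this shows that the left side converges pointwise and is $O((1+|y|)^{-s-t})$.

Outside the chart, $T_\theta w=O(h^s)$, which is negligible. Dominated convergence and Plancherel's theorem give
$$\limsup_{h\to0,\ \gamma'\to\gamma_0}h^{t-s/2}\|\Pi_{\rm inv}w\|\le C\,\mathcal E(\psi),$$
where $C$ does not depend on $\psi$ and
$$\mathcal E(\psi)=\Big\|\int a(\gamma_0,\theta,\xi)\,\hat\psi(\xi,\theta)\,dP_\Theta\Big\|_{L^2(d\xi)} .$$
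It suffices to make $\mathcal E(\psi)$ arbitrarily small.

*Step 2: an exact solution without compact support.* For $\xi\ne0$, let $e_\xi$ be the function $a(\gamma_0,\cdot,\xi)$ normalized in $L^2(P_\Theta)$. It is positive, even in $\xi$, and depends only on the direction of $\xi$. If it were independent of $\xi$, the forms $G_{\gamma_0,\theta}$ would be proportional. So the $e_\xi$ span a space of dimension at least two.

Let $\chi$ be a smooth radial probability density on $\mathbb R^s$, compactly supported away from $0$. The operator
$$\mathcal A=\int\chi(\xi)\,e_\xi\otimes e_\xi\,d\xi$$
on $L^2(P_\Theta)$ is positive semidefinite, has trace one and has rank at least two. Its norm is therefore less than one.

Put $g=(I-\mathcal A)^{-1}1$. This function is smooth because $g=1+\mathcal Ag$. Define
$$\psi_0(y,\theta)=\int e^{iy\cdot\xi}\,\chi(\xi)\,\big(g-\langle g,e_\xi\rangle e_\xi\big)(\theta)\,d\xi .$$
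This is a real Schwartz function of $y$, smooth in $\theta$. It satisfies $\psi_0(0,\cdot)=g-\mathcal Ag=1$. Its Fourier transform at $\xi$ is orthogonal to $e_\xi$, so $\mathcal E(\psi_0)=0$.

*Step 3: truncation.* By homogeneity, $\mathcal E$ also vanishes on $\psi_0(Ry,\theta)$ for every $R>0$. Let $\chi_0$ be a smooth cutoff supported in $|y|<1$ and equal to $1$ near $0$. Put $\psi(y,\theta)=\chi_0(y)\psi_0(Ry,\theta)$. Then
$$\mathcal E(\psi)\lesssim\sup_\theta\|(1-\chi_0)\,\psi_0(R\,\cdot,\theta)\|_{H^t(\mathbb R^s)} .$$
This tends to zero as $R\to\infty$, because $\psi_0$ is Schwartz. ∎

**Proof of Lemma 12.** Here $mh^s=1$. Non-proportionality is an open condition, so it holds at every point of some closed ball $\Gamma_0$ inside a chart.

Call class $l$ *isolated* if $\gamma_l\in\Gamma_0$ and no other identifier lies within coordinate distance $2h$ of $\gamma_l$. Each class is isolated with probability at least $P_\Gamma(\Gamma_0)(1-Ch^s)^m\gtrsim1$. Moving one identifier changes the number $m_1$ of isolated classes by $O(1)$, because isolated identifiers are $2h$-separated. By McDiarmid's inequality, w.h.p. $m_1\ge c_2m$ for a constant $c_2>0$.

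Fix $\delta>0$. By Lemma 8(c) and Markov's inequality, there is $A=A(\delta)$ such that, with probability at least $1-\delta$,
$$\mu_i\le A^2h^{2t}\quad\text{for all }i>c_2m/4 .$$

Let $\eta>0$, to be chosen in terms of $A$. By Lemma 11 and compactness, finitely many profiles $\psi$ suffice for all of $\Gamma_0$. So for large $m$, each isolated class has a bump $\tilde w_l$ that equals $1$ on $M_{\gamma_l}$ and $0$ on the other training manifolds. These bumps have disjoint supports and satisfy
$$\|\Pi_{\rm inv}\tilde w_l\|^2\le\eta^2h^{-2t}/m,\qquad \|\tilde w_l\|_{2t}^2\le C_\eta h^{-4t}/m .$$

Let $S_1\subset S$ consist of the functions that vanish on the training points of all non-isolated classes. It has dimension $m_1$. For $u\in S_1$, put $\tilde w(u)=\sum_lu(x_{l1})\tilde w_l$, summing over the isolated classes. This function agrees with $u$ on the training set.

Since $2t$ is an integer and the supports are disjoint, $\|\tilde w(u)\|_{2t}\le C_\eta h^{-2t}[u]$. Relative to $[\cdot]^2$, the form $\|\Pi_{\rm inv}\tilde w(u)\|^2$ has trace at most $m_1\eta^2h^{-2t}$. By (F1),
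$$\|\Pi_{\rm inv}\tilde w(u)\|\le2\eta h^{-t}[u]$$
on a subspace of $S_1$ of codimension at most $m_1/4$.

Intersect that subspace with $\mathrm{span}\{u_i:i>c_2m/4\}$. The resulting space $S'$ has dimension at least $c_2m/2$, and $[u]\le Ah^t\|u\|$ on it. For $u\in S'$, identity (3) gives
$$\begin{aligned}\|u\|^2&=\int(u-\bar u)\,\Lambda\tilde w(u)\,dP+\langle\bar u,\Pi_{\rm inv}\tilde w(u)\rangle_H\\&\le C_\eta Ah^{-t}\,\|u-\bar u\|_0\,\|u\|+C\eta A\,\|u\|^2 ,\end{aligned}$$
where $C$ does not depend on $\eta$.

Choose $\eta=1/(2CA)$. Then $\|u-\bar u\|_0\ge c_\delta h^t\|u\|$ on $S'$. By (2) and (F2), $V\ge c'_\delta mh^q$ with probability at least $1-\delta-o(1)$. ∎

**Proof of Lemma 13.** Let $\Phi$ be the compact self-adjoint operator on $H$ that represents the form $\|\bar u\|_0^2-8[\bar u]^2$. Let $\Phi_+$ be its positive part. We first bound the eigenvalues of $\Phi_+$.

For $a\le a_0$, call an $a$-cell $Q$ of $\Gamma$ *deficient* if it contains fewer than $mP_\Gamma(Q)/2$ identifiers. By Chernoff's inequality, the expected number of deficient cells is $\lesssim a^{-s}e^{-cma^s}$.

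Suppose $\bar u$ vanishes at the center of every deficient cell. On a deficient cell, compare $\bar u$ with its value at the center. On any other cell, compare it with its values at the identifiers. This gives
$$\|\bar u\|_0^2\le4[\bar u]^2+C\,\mathrm{Osc}_a(\bar u).$$
By Lemma 14, $\langle u,\Phi u\rangle_H\le Ca^{2t}\|u\|^2$ for such $u$. Hence the number of eigenvalues of $\Phi$ above $Ca^{2t}$ is at most the number of deficient cells.

Enlarge $C$ so that no eigenvalue exceeds $Ca_0^{2t}$. This is possible deterministically, since $\|\bar u\|_0\lesssim\|u\|$. Integrating the eigenvalue counts gives
$$\mathbb E\,\mathrm{tr}\,\Phi_+^{\alpha'}\lesssim\int_0^{a_0}a^{2t\alpha'-s-1}e^{-cma^s}da\lesssim mh^{2t\alpha'} .$$

Put $b_i=\langle u_i,\Phi_+u_i\rangle_H$. By Jensen's inequality, $\sum_ib_i^{\alpha'}\le\mathrm{tr}\,\Phi_+^{\alpha'}$. By Lemma 5(c),
$$\|\bar u_i\|_0^2\le8[\bar u_i]^2+b_i\lesssim\mu_i+h^{2t}+b_i .$$
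Therefore
$$B\lesssim\sum_i\mu_i^{1-\alpha}+h^{2t}\sum_i\mu_i^{-\alpha}+\sum_i\mu_i^{-\alpha}b_i .$$
The last two terms are $O_P(\varepsilon_m)$, by Lemma 8(b) and (F3). The first is $O_P(\sum_{i\le m}i^{-q/s}+\varepsilon_m)$, by Lemma 8(c) and concavity. Finally, $\varepsilon_m=m^{1-q/s}\le\sum_{i\le m}i^{-q/s}$. ∎

## E Recovering $\gamma$ from the Representation

**Proof of Theorem 2.** (a) Let $g$ be one Euclidean coordinate of $\gamma$, viewed as a function on $X$. It is smooth and invariant, so $\Pi_Ng\in S$ and
$$\Pi_Ng=\sum_i\mu_i^{\alpha/2}\langle g,u_i\rangle_H\,(r_\alpha)_i .$$
Since $\mu_i\le\sup_xK(x,x)=1/2$, the coefficient vector has norm at most $\|g\|$.

The difference $g-\Pi_Ng$ has $H$-norm at most $\|g\|$. It is therefore $O(1)$-Lipschitz, because $t>p/2+1$. It vanishes at the training points, which w.h.p. meet every $\ell$-cell. So it is uniformly $O(\ell)$. Apply this to each coordinate and use Lemma 7.

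(b) By (a), there is $c>0$ such that w.h.p., uniformly over $x\in M_\gamma$ and $x_0\in M_{\gamma_0}$,
$$|r(x)-r(x_0)|\ge2c\,|\gamma-\gamma_0|-o(1).$$
This proves the first claim. For two independent points of one new random manifold, $\mathbb E|r(x)-r(x_0)|^2=2V(r)$. Markov's inequality with Lemmas 7 and 9(a) bounds the rejection probability by $2V(r)/(c\tau)^2\le m^{-\kappa+o(1)}$. ∎
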